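# Exploration without Externalities

Claude

*Autonomous unpublished manuscript*

## Abstract

When a bandit algorithm serves many users, the presence of some of them can lower the rewards of others. Raghavan, Slivkins, Vaughan and Wu (2018) showed that this *group externality* can be of order $\sqrt T$ for LinUCB, and obtained positive results under a data diversity assumption. We show that negative externalities can be eliminated without diversity and without knowing the groups. For linear contextual bandits with Gaussian noise, we construct an algorithm under which adding users never lowers the expected reward of any other user. This holds exactly, for every latent vector and every sequence of contexts. With $K$ actions in dimension $d$, the regret is $\tilde O(\sqrt{dKT})$ for i.i.d. users and $\tilde O(\sqrt{BdKT})$ for arbitrary sequences of $B$-bit contexts. The dependence on precision is necessary: every externality-free algorithm has regret $\Omega(\min\{T,\sqrt{BdT}\})$. This determines the minimax regret of externality-free learning for fixed $K$, up to logarithmic factors. A second algorithm allows arbitrary real contexts and subgaussian rewards. It has externalities below any prescribed inverse polynomial, and gives every group of $n$ users regret $\tilde O(d^2\sqrt{Kn})$.

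## 1 Introduction

A contextual bandit algorithm pools what it learns across users, so how well it serves one of them depends on who came before. Earlier users contribute data, which should help. They also change what the algorithm is uncertain about, and hence who is asked to explore.

Raghavan et al. (2018) showed that the second effect can dominate. They compare a group's regret when an algorithm runs on the whole population with its regret when the same algorithm runs on the group alone. In their two-bridge instance, the arrival of a majority raises a minority's regret under LinUCB from $O(1)$ to $\Omega(\sqrt T)$.

We ask whether such harm is a necessary cost of efficient exploration. For a single known partition of the users, one can run a separate learner on each part. This gives up data sharing, and it does nothing for groups that overlap or that the learner cannot identify. We therefore ask for one algorithm that protects *every* subset of users, and every individual within it. We call such an algorithm *externality-free*.

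Uniformly random play is externality-free, but it does not learn. To reach $\sqrt T$ regret, an algorithm must adapt its exploration to the rewards. One extra user can then change what all later users try, and so remove information on which someone else relied. Our main result is that this can be prevented at essentially no cost in worst-case regret, for a fixed number of actions.

**Additional motivation.** Under an externality-free algorithm, no group gains by moving to its own copy of the system, and no user has a reason to object when others join. Since the guarantee holds for each latent vector, the users need not agree on a prior. The analogous requirement in cooperative games is called population monotonicity (Sprumont, 1990).

**Additional related work.** Jung et al. (2020) study free riding on other agents' exploration. Baek and Farias (2021) divide the cost of exploration by Nash bargaining, and observe that externalities become nonnegative on a fixed instance as $T\to\infty$. They consider known disjoint groups, finitely many contexts, and the coefficient of $\log T$. Blum and Lykouris (2020) protect known overlapping groups up to additive regret terms. In supervised learning, Bousquet et al. (2022) make the error monotone in the size of an i.i.d. sample. In our problem the added users are arbitrary, and the algorithm itself decides which data they produce.

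**Our results on eliminating externalities.** Theorem 3 gives an exactly externality-free algorithm. Its regret is $\tilde O(\sqrt{dKT})$ when users are i.i.d., which includes the majority/minority model of Raghavan et al. (2018) with Gaussian noise. For fixed $K$ and $T\ge d^2$, this rate is optimal up to logarithms even without the constraint (cf. Chu et al., 2011). The same rate holds for arbitrary sequences of contexts with $O(\log T)$ bits per coordinate.

Theorem 4 covers subgaussian rewards, such as clicks, and arbitrary real contexts. It tolerates an externality of $\delta$ at a cost polylogarithmic in $1/\delta$, and it bounds each group's regret in terms of that group's own size.

**Our results on the price of exactness.** Theorem 2 shows that exactness forces regret $\Omega(\min\{T,\sqrt{BdT}\})$ on $B$-bit contexts, matching Theorem 3. Unconstrained algorithms have no dependence on $B$. In particular, every algorithm with sublinear regret on all real-valued sequences has some negative externality.

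**Detailed comparison with prior work.** The impossibility result of Raghavan et al. (2018, Section 3.3) says that no algorithm always matches the better of two runs *of LinUCB*. It does not compare an algorithm with itself, so it leaves open whether an efficient explorer can avoid negative group externalities as they define them. We answer this question. Their positive result requires perturbed contexts, averages over a prior, and loses polylogarithmic factors in the comparison. Our comparison has none of these restrictions. On the other hand, theirs is against every competing algorithm, which their lower bound rules out in our setting.

Our results are statistical, and we make no claims about running time. We have not optimized the logarithmic factors, and we do not know whether the factor $\sqrt K$ is necessary.

## 2 Preliminaries

The learner knows $T\ge2$, $K\ge 2$ and $d$. A *user* is a tuple of $K$ context vectors in the unit ball of $\mathbb R^d$. A *population* is a sequence of at most $T$ users, fixed in advance and revealed one at a time. For user $t$, the learner sees $(x_{t,a})_{a\in[K]}$, chooses an action $a_t$, and observes $\mu_{t,a_t}$ plus independent noise. Here $\mu_{t,a}=\theta^\top x_{t,a}$, and the latent vector satisfies $\|\theta\|_2\le1$. The noise is $\mathcal N(0,1)$ unless stated otherwise. There are no group labels.

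The gap of an action is $\Delta_{t,a}=\max_b\mu_{t,b}-\mu_{t,a}$. The *regret* of a set $S$ of users is $\mathbb E\sum_{t\in S}\Delta_{t,a_t}$; by default, $S$ is the whole population. A population has *$B$ bits* if all coordinates of all contexts are integer multiples of $2^{-B}$.

We write $\mathbb E^S$ for expectation when the algorithm is run on the subsequence $S$ alone. As in Raghavan et al. (2018), the parameter $T$ is the same in both runs.

**Definition 1.** An algorithm is *$\delta$-externality-free* if for every $\theta$, every population, every subset $S$ of its users and every $t\in S$,
$$\mathbb E[\mu_{t,a_t}]\ \ge\ \mathbb E^S[\mu_{t,a_t}]-\delta .$$
It is *externality-free* if this holds with $\delta=0$.

Summing over $t\in S$ shows that an externality-free algorithm imposes no negative group externality. By conditioning, the same is true when the users and their groups are random.

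**Notation.** For $V\succeq0$, let $\|x\|_{V^{-1}}^2=\sup_z(2z^\top x-z^\top Vz)$. This is nonincreasing in $V$. It equals $x^\top V^{-1}x$ on the range of $V$, where we take all inverses, and it is infinite elsewhere. We write $\mathrm{osc}(v)=\max_av_a-\min_av_a$ and $\mathrm{softmax}(v)_a=e^{v_a}/\sum_be^{v_b}$. The uniform distribution on $[K]$ is $\mathrm{unif}$. The notation $\tilde O$ hides powers of $\log(dKT)$, or of $\log(dKT/\delta)$ in Theorem 4.

## 3 The Price of Exactness

We begin with the lower bound. It uses Definition 1 only for groups of size one.

**Theorem 2.** *Let $d\ge2$ and $B\ge1$. Every externality-free algorithm has regret at least $\frac1{15}\min\{T,\sqrt{(d-1)BT}\}$ for some $\theta$ and some $B$-bit population.*

Taking $B=T$ gives linear regret, already for $d=K=2$. The proof starts from the classical observation that an unbiased test has constant power on the boundary between the hypotheses (Lehmann and Romano, 2005, Chapter 4).

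*Proof.* Let $n=\lceil T/((d-1)B)\rceil$. The population consists of phases $(i,k)$, for $2\le i\le d$ and $1\le k\le B$, in lexicographic order. Each phase has $n$ users, and we truncate the sequence after $T$ users. In phase $(i,k)$, action 1 has context $\frac12(e_1+2^{k-B}e_i)$ and all other actions have context $0$.

Fix a user $t$ in phase $(i,k)$, with nonzero context $x$. Let $q(\theta)$ be the probability that she receives action 1. This is defined for all $\theta\in\mathbb R^d$. If $x_l$ and $r_l$ are the chosen contexts and observed rewards, then
$$q(\theta)=\mathbb E_{0}\Big[\mathbf 1\{a_t=1\}\exp\sum_{l<t}\big(r_l\,\theta^\top x_l-\tfrac12(\theta^\top x_l)^2\big)\Big],$$
where $\mathbb E_0$ refers to latent vector $0$. Hence $q$ is real-analytic.

When she is alone, she receives action 1 with some probability $q^\circ$ that does not depend on $\theta$. Definition 1 gives $(q(\theta)-q^\circ)\,\theta^\top x\ge0$ on the unit ball. By continuity, $q=q^\circ$ on the intersection of $x^\perp$ with the open ball. By analyticity, $q=q^\circ$ on the entire hyperplane $x^\perp$.

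Let $\theta^\pm=\pm e_1/\sqrt n$ and $\tilde\theta^\pm=\pm(e_1-2^{B-k}e_i)/\sqrt n$. Then $\tilde\theta^\pm\in x^\perp$. Before round $t$, the mean rewards under $\theta^\pm$ and $\tilde\theta^\pm$ differ only in phases $(i,k')$ with $k'\le k$, and there by at most $2^{k'-k}/(2\sqrt n)$. So the KL-divergence between the two histories is at most
$$\sum_{k'\le k}\frac n2\cdot\frac{4^{k'-k}}{4n}\le\frac16 .$$
Pinsker's inequality gives $|q(\theta^\pm)-q^\circ|\le0.29$. The regrets of user $t$ under $\theta^+$ and $\theta^-$ therefore sum to
$$\frac{1-q(\theta^+)+q(\theta^-)}{2\sqrt n}\ge\frac{0.21}{\sqrt n}.$$
Thus one of $\theta^\pm$ has total regret at least $T/(10\sqrt n)$. Finally, $n\le\max\{1,2T/((d-1)B)\}$. ∎

## 4 Externality-Free Algorithms

### 4.1 Main Results

**Theorem 3.** *For all $T,d,K$ and $B\ge1$, there is an algorithm with the following properties.*

*(a) It is externality-free on all populations, of any precision. Moreover, for $t\in S$, the law of $\mu_{t,a_t}$ in the full run stochastically dominates its law in the run on $S$.*

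*(b) Its regret is $\tilde O(\sqrt{BdKT})$ on every $B$-bit population.*

*(c) With the setting $B=1$, its regret is $\tilde O(\sqrt{dKT})$ when the users are i.i.d. from any distribution, with no restriction on precision.*

The exploration rate in Theorem 3 is tuned to $T$, so very small groups learn slowly. The next theorem removes this drawback, with a worse dependence on $d$.

**Theorem 4.** *Suppose the noise is independent across users, has mean zero and is 1-subgaussian. Its law may depend on the user and the action. For every $\delta\in(0,1/T]$, there is a $\delta$-externality-free algorithm under which every subset $S$ of every population has regret $\tilde O(d^2\sqrt{K|S|})$.*

### 4.2 Key Techniques

We first define an *ideal policy*, which is allowed to depend on $\theta$. It assigns each user a temperature that reflects how well the earlier users' exploration covers her actions. Lower temperatures give better rewards. In our construction, a user who is better covered also contributes *more* data. Adding users therefore lowers every temperature.

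We then implement this policy without knowing $\theta$. Plugging in an estimate would create a bias that depends on the population. We show that the ideal policy is holomorphic on a neighborhood much larger than the estimation error, so a Taylor estimator removes this bias to very high order.

Two further steps make the guarantee exact. A calibration makes the remaining error vanish when a user's actions are tied, so that it is always a tiny fraction of her advantage over uniform play. We then mix in uniform play with a probability that decreases with each arrival. The gain from one more arrival outweighs the error.

Several ingredients are borrowed. Inverse gap weighting is due to Abe and Long (1999); see also Foster and Rakhlin (2020). Layering the data to obtain independence follows Auer (2002). The Taylor estimator is that of Koltchinskii and Li (2023). The bound on leverage scores in terms of precision is similar to one of Woodruff and Yasuda (2022). Reproducing a distribution that depends on unknown means is the idea behind the reward simulation of Raghavan et al. (2018) and the Bernoulli factories of Dughmi et al. (2017).

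## 5 Analysis: The Ideal Policy

**Parameters.** Fix $\varepsilon\in[1/T,1/2]$, to be chosen later. For a large absolute constant $C$, put
$$L=\lceil C\log(dKT)\rceil,\qquad\rho=10^{-4}L^{-2},\qquad\beta=L^5,\qquad N=dKTL .$$
A quantity is *polynomial* if it is at most $N^c$, and *negligible* if it is at most $N^ce^{-L/c}$, where $c$ is an absolute constant independent of $C$. For large $C$, each negligible quantity below is smaller than the reciprocal of each polynomial one. Also, $K^{1/L}\le2$.

**Seeds.** Each user is independently a *seed* with probability $\varepsilon$, in which case she receives a uniformly random action. Let $F_t$ be the sum of $xx^\top$ over the contexts chosen for seeds before $t$. A non-seed user is *active* if $\|x_{t,a}\|_{F_t^{-1}}\le1$ for all $a$. Otherwise she is *cold*, and receives a uniformly random action whose reward is discarded. Note that
$$x_{i,a}x_{i,a}^\top\preceq F_t\qquad\text{for all active }i\le t. \tag{1}$$
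Unless stated otherwise, we condition on the set of seeds and on their actions.

### 5.1 A Smooth Selection Rule

Let $\psi(c,s)=c+\sqrt{c^2+s}$. This is the positive root $z$ of $z(z-2c)=s$, and it increases in both arguments. For means $v\in\mathbb R^K$ and variances $s\in[\varepsilon^2,\infty)^K$, define smoothed gaps and a temperature by
$$g_a(v,s)=\Big(\sum_b\psi(v_b-v_a,\,s_a+s_b)^L\Big)^{1/L},\qquad\tau(v,s)=\Big(\sum_ag_a^{-L}\Big)^{-1/L}.$$
The selection rule is
$$P(v,s)=\sum_{k\ge0}2^{-k-1}\,\mathrm{softmax}(v/h_k),\qquad h_k=\tau+2^k\varepsilon. \tag{2}$$
It is unchanged when a constant is added to all coordinates of $v$, and $P(0,s)=\mathrm{unif}$.

**Lemma 5.** *Let $\Delta_a=\max_bv_b-v_a$.*

*(a) Both $g_a$ and $\tau$ are nondecreasing in $s$, and $g_a(v,2s)\le2g_a(v,s)$. Also, $g_a\ge\max\{\Delta_a+\sqrt{s_a},\,2\Delta_a,\,\tau\}$.*

*(b) $s_a\le4\tau(\tau+\Delta_a)$.*

*(c) $\tau\le16\max_as_a/g_a$.*

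*(d) $P_a\ge\varepsilon/(11K(\Delta_a+\varepsilon))$. If $\mathrm{osc}(v)\le2$, then $\sum_aP_a\Delta_a=O(L\tau+L^2\varepsilon)$.*

*(e) Let $A=\{a:v_a\ge c\}$ be neither empty nor $[K]$. Then $P(A)$ is nonincreasing in $s$, and*
$$P(A)-\frac{|A|}K\ge\frac{\mathrm{osc}(v)}{2K^2(\tau+\varepsilon+\mathrm{osc}(v))}.$$

*Proof.* Part (a) follows from $\psi(c,2s)\le2\psi(c,s)$ and $g_a\ge\psi(\Delta_a,s_a)$.

For (b), let $m=\max_b\psi(-\Delta_b,s_b)$. Then $s_b\le m(m+2\Delta_b)$ for all $b$, with equality for some $b_0$. Since $v_b-v_a\ge-\Delta_b$, every $g_a$ is at least $m$. Hence $\tau\ge m/2$, which gives (b).

For (c), the number $z=2\Delta_a+2m$ satisfies
$$z\big(z-2(\Delta_a-\Delta_b)\big)=4(\Delta_a+m)(\Delta_b+m)\ge s_a+s_b .$$
So $\psi(v_b-v_a,s_a+s_b)\le z$ for every $b$, and $g_a\le4(\Delta_a+m)$. It follows that $\tau\le4m$ and $s_{b_0}/g_{b_0}\ge m/4$.

For (d), take the least $k$ with $2^k\varepsilon\ge\Delta_a$. This component of (2) has weight at least $\varepsilon/(4(\Delta_a+\varepsilon))$, and it gives $a$ probability at least $1/(eK)$. The upper bound holds because component $k$ has expected gap at most $\min\{2,h_k\log K\}$.

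For (e), let $p=\mathrm{softmax}(v/h)$. The derivative of $p(A)$ in $1/h$ is $\mathrm{Cov}_p(\mathbf 1_A,v)\ge0$. Moreover,
$$p(A)-\frac{|A|}K=\frac1K\sum_{a\in A,\,b\notin A}(p_a-p_b)\ge\frac{1-e^{-\mathrm{osc}(v)/h}}{K^2}\ge\frac{\mathrm{osc}(v)}{K^2(h+\mathrm{osc}(v))}.$$
Use this bound for $k=0$, and nonnegativity for $k\ge1$. ∎

### 5.2 A Monotone Recursion

Given inputs $v_t^j\in\mathbb R^K$ for active users $t$ and levels $j=0,\dots,L-1$, set $s^0_{t,a}=\varepsilon^2+2\beta^2$ and
$$\begin{aligned}
w^j_{t,a}&=\frac{\varepsilon}{K\,g_a(v^j_t,s^j_t)},\\
Z^j_t&=F_t+\sum_{\text{active }i<t}\ \sum_aw^j_{i,a}\,x_{i,a}x_{i,a}^\top,\\
s^{j+1}_{t,a}&=\varepsilon^2+\beta^2\big(2^{-j}+x_{t,a}^\top(Z^j_t)^{-1}x_{t,a}\big).
\end{aligned}\tag{3}$$
We always have $w^j_{t,a}\le1/K$. By (1), $Z_t^j$ has the same range as $F_t$.

From now on, the plain symbols $s,w,Z$ denote the values for the true inputs $v^j_t=\mu_t$, and $g^j_{t,a}=g_a(\mu_t,s^j_t)$. The *ideal policy* for an active user is
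$$p_t=P(\mu_t,s^L_t).$$
Note that $s^L_t$ depends only on the inputs of earlier users.

**Lemma 6.** *Give the users of $S$ the same seed indicators and seed actions in both runs, and use primes for the run on $S$. If $t$ is active in that run, then $t$ is active in the full run, and $s^L_t\le s'^L_t$.*

*Proof.* We have $F_t\succeq F'_t$, which gives the first claim. Suppose $s^j\le s'^j$ for all users active in the run on $S$, as is true for $j=0$. Then $w^j\ge w'^j$ by Lemma 5(a). The full run has these larger weights and possibly further terms, so $Z^j\succeq Z'^j$. Hence $s^{j+1}\le s'^{j+1}$. ∎

**Lemma 7.** *For all $j$, we have $s^j/2\le s^{j+1}\le s^j$.*

*Proof.* For $j=0$, this follows from $\|x_{t,a}\|_{F_t^{-1}}\le1$. If it holds for $j-1$, then $w^{j-1}\le w^j\le2w^{j-1}$ by Lemma 5(a). Thus $Z^{j-1}\preceq Z^j\preceq2Z^{j-1}$, and it holds for $j$. ∎

### 5.3 Regret of the Ideal Policy

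Define
$$\Lambda=\sum_{\text{seeds }t}\min\{1,\|x_{t,a_t}\|^2_{F_t^{-1}}\}.$$

**Lemma 8.** *We have $\sum_{\text{active }t}\sum_ap_{t,a}\Delta_{t,a}=\tilde O\big(\varepsilon T+K(d+\Lambda)/\varepsilon\big)$.*

*Proof.* Write $Z_t=Z_t^{L-1}$ and $\ell_t=\max_aw^{L-1}_{t,a}\|x_{t,a}\|^2_{Z_t^{-1}}\le1$. We have $\beta^22^{1-L}\le\varepsilon^2$ and $g^L\ge\max\{\varepsilon,g^{L-1}/2\}$. So Lemma 5(c) gives
$$\tau(\mu_t,s_t^L)\le32\varepsilon+32\beta^2K\ell_t/\varepsilon .$$
By Lemma 5(d), it suffices to show that $\sum_t\ell_t\le2(d+\Lambda)\log(1+T)$.

By (1), $F_t\preceq Z_t\preceq(1+T)F_t$. For $\lambda>0$, the potential
$$\log\det(Z_t+\lambda I)-\log\det(F_t+\lambda I)$$
therefore starts at $0$ and never exceeds $d\log(1+T)$.

A seed with context $x$ lowers the potential by $\log(1+y)-\log(1+y')$, where $y=\|x\|^2_{(F_t+\lambda I)^{-1}}$ and $y'\ge y/(1+T)$. This is at most $\min\{1,y\}\log(1+T)$. So all seeds together lower it by at most $\Lambda\log(1+T)$. An active user raises it by at least $\frac12\max_aw^{L-1}_{t,a}\|x_{t,a}\|^2_{(Z_t+\lambda I)^{-1}}$. Sum over users and let $\lambda\downarrow0$. ∎

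**Lemma 9.** *On a $B$-bit population, $\Lambda\le d+2d\log(4^BT)$. For i.i.d. users, $\mathbb E\Lambda\le2d(1+\log T)$, where the expectation is over the users and the seeds.*

*Proof.* Consider the product of the nonzero eigenvalues of $F_t$. Adding a vector $x$ in the range of $F_t$ multiplies it by $1+\|x\|^2_{F_t^{-1}}$. Adding any other vector multiplies it by the squared distance from $x$ to that range. The second case occurs $k\le d$ times. These $k$ squared distances multiply to a Gram determinant, which is a positive integer multiple of $4^{-Bk}$. The final product of eigenvalues is at most $T^k$. The first claim follows from $\min\{1,y\}\le2\log(1+y)$.

In the i.i.d. case, the vectors chosen for seeds are i.i.d. given their number. Let $x$ be the $n$-th of them, and let $F$ be the Gram matrix of the first $n$. The $n$-th term of $\Lambda$ is at most $2\|x\|^2_{F^{-1}}$. By symmetry, its expectation is at most $2d/n$. ∎

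### 5.4 Stability under Complex Perturbations

For $z>0$, write $\tilde z\approx_\kappa z$ if $\tilde z=ze^\zeta$ for some complex $\zeta$ with $|\zeta|\le\kappa$. We extend all formulas to complex arguments using principal branches and no conjugation.

**Lemma 10.** *(a) On complex inputs with $|\tilde v^j_{t,a}-\mu_{t,a}|\le\rho\sqrt{s^j_{t,a}}$, the recursion (3) is holomorphic. Its values satisfy $\tilde s^j\approx_{3j\rho}s^j$ and $\tilde w^j\approx_{3(j+1)\rho}w^j$.*

*(b) Let $v$ be real with $\mathrm{osc}(v)\le3$, and let $s\ge\varepsilon^2$. On the set where $|\tilde v_a-v_a|\le\rho\sqrt{s_a}$ and $\tilde s_a\approx_{3L\rho}s_a$ for all $a$, the map $P$ is holomorphic and*
$$|P_a(\tilde v,\tilde s)-P_a(v,s)|\le P_a(v,s)/10 .$$

*Proof.* (a) We use Lemma 13 from the appendix. Every tolerance $\kappa$ below is at most $6L\rho$, so $L\kappa\le1$ and $8\kappa^2\le\rho/10$.

Assume the claim for $\tilde s^j$. The difference $v_b-v_a$ is perturbed by at most $2\rho\sqrt{s^j_a+s^j_b}$. By Lemma 13(c), each value of $\psi$ has tolerance $(3j+2.1)\rho$. Taking $L$-th powers, summing, and taking the $L$-th root preserves this tolerance, by Lemma 13(a). So it holds for $\tilde g$ and $\tilde w^j$. Lemma 13(b) then gives tolerance $(3j+2.2)\rho$ for $\tilde s^{j+1}$.

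(b) The same argument gives $\tilde\tau\approx_{6L\rho}\tau$, and hence $\tilde h_k\approx_{6L\rho}h_k$. Fix $h=h_k\ge\tau$, and compare the exponents
$$E_b=-\Delta_b/h\qquad\text{and}\qquad\tilde E_b=(\tilde v_b-\max_av_a)/\tilde h .$$
Lemma 5(b) gives $\sqrt{s_b}\le2\tau+\Delta_b$, so
$$|\tilde E_b-E_b|\le20L\rho\,(1+\Delta_b/h)=\frac{1+\Delta_b/h}{500L}.$$
Considering $\Delta_b/h\le2L$ and $\Delta_b/h>2L$ separately, we obtain $|e^{\tilde E_b}-e^{E_b}|\le0.01e^{E_b}+2e^{-L}$. Since $\sum_be^{E_b}\ge1$, each softmax probability changes by at most $0.04$ times itself, plus $3e^{-L}$. The series (2) therefore converges uniformly. The claim follows because $P_a\ge100e^{-L}$ by Lemma 5(d). ∎

## 6 Analysis: Implementing the Ideal Policy

### 6.1 Collecting Data

The algorithm keeps $M=3L+1$ datasets, called *tracks*. There is one *pilot* track for each level $0,\dots,L-2$. The other $2(L+1)$ tracks are *main* tracks and have level $L-1$. A track predicts mean rewards by least squares.

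Every seed is entered in every track. Given its reward $r$, draw independent standard Gaussians $z_1,\dots,z_M$, with average $\bar z$, and give track $k$ the value $r+\sqrt M(z_k-\bar z)$. These values are jointly Gaussian and uncorrelated, hence independent, and each has variance $M$.

When an active user $t$ arrives, the algorithm fixes her inputs to (3). It sets $\bar v^0_t=0$. For $j\ge1$, it lets $\bar v^j_t$ be the current prediction of $\mu_t$ by pilot $j-1$. Let $\bar w$ denote the weights computed from these inputs.

The user then draws a *ticket* $(k,a,U)$, uniform on $[M]\times[K]\times[0,1]$. The ticket is *accepted* if $U\le K\bar w^{j(k)}_{t,a}/100$, where $j(k)$ is the level of track $k$. In that case the algorithm plays $a$, adds $\mathcal N(0,M-1)$ noise to the reward, and stores the result in track $k$. Action $a$ is played in this way with probability
$$e_{t,a}=\frac1{100M}\sum_k\bar w^{j(k)}_{t,a}\le\frac1{100K}.$$

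Below we define a target distribution $q_t^*\ge e_t$ from the past data. If the ticket is rejected, the algorithm draws its action in proportion to $q^*_t-e_t$ and discards the reward. The action thus has conditional law $q_t^*$, and the contents of the tracks do not depend on $q_t^*$.

Let $\mathcal P_t$ consist of all tickets and pilot data before round $t$. Given $\mathcal P_t$, the main tracks have fixed designs and independent Gaussian noise. By (1), their predictions of $\mu_{i,a}$ are exactly unbiased for all active $i\le t$.

**Lemma 11.** *Fix an active user $t$. There is an event $\mathcal G$, determined by $\mathcal P_t$ and with negligible failure probability, on which:*

*(a) $e_{t,a}\le\varepsilon/(50K(\Delta_{t,a}+\varepsilon))$ for all $a$;*

*(b) for all active $i\le t$, each main track's prediction of $\mu_{i,a}$ at time $t$ has conditional variance $O(L^{-7})\,s^L_{i,a}$.*

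*Proof.* Consider a track $k$ of level $j$. Call an active user $i$ *sure* for this track if her ticket $(k,a,U)$ names it and satisfies $U\le Kw^j_{i,a}/200$. These events involve the ideal weights, so they are independent across users. The expected Gram matrix of the sure users before time $i$ is $(Z^j_i-F_i)/(200M)$.

Apply Lemma 15 with $W=8LF_i$, which is permitted by (1). Except with negligible probability, for every track and every $i\le t$,
$$F_i+(\text{Gram matrix of the sure users before }i)\ \succeq\ \frac{Z^j_i}{3200LM}. \tag{4}$$

We now show by induction on $j$ that, outside further events of negligible probability, the inputs $\bar v^j$ satisfy the condition of Lemma 10(a). For $j=0$, this holds because $|\mu_{i,a}|\le1\le\rho\beta$.

Suppose it holds through level $j$. Then $w^j/2\le\bar w^j\le2w^j$, so all sure tickets of level $j$ are accepted. By (4) and (3), at time $i$ or later, a track of level $j$ predicts $\mu_{i,a}$ with variance at most
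$$3200LM^2\,\|x_{i,a}\|^2_{(Z^j_i)^{-1}}=O(L^{-7})\,s^{j+1}_{i,a}.$$
The design of this track is determined by the tickets and by pilots of lower levels, so it is independent of the track's own noise. By the Gaussian tail bound, the errors of pilot $j$ are at most $O(L^{-3})\sqrt{s^{j+1}_{i,a}}\le\rho\sqrt{s^{j+1}_{i,a}}$, except with negligible probability. This completes the induction.

The variance bound at level $L-1$ is (b). Part (a) follows from $\bar w^j\le2w^j$ and $g^j_{t,a}\ge\Delta_{t,a}+\varepsilon$. ∎

### 6.2 Removing the Bias

Fix an active user $t$. Let $u=(u_i)$ be an array of hypothetical mean vectors for the earlier active users, with true value $u^*=(\mu_i)$. Let $s^L_t(u)$ be the output of (3) on inputs $v^j_i=u_i$, and define
$$f(v,u)=P(v,s^L_t(u)).$$
The algorithm knows this real-analytic function. It satisfies $f(\mu_t,u^*)=p_t$, and $f(0,u)=\mathrm{unif}$ for all $u$.

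For a function $h$ and points $z_0,\dots,z_L$, the Taylor estimator is
$$\mathcal T(h;z_0,\dots,z_L)=\sum_{n=0}^L\frac1{n!}D^nh(z_0)[z_1-z_0,\dots,z_n-z_0].$$
Half of the main tracks supply predictions $\hat u_0,\dots,\hat u_L$ of $u^*$. The other half supply predictions $\hat v_0,\dots,\hat v_L$ of $\mu_t$. To each $\hat v_k$ we add independent $\mathcal N(0,(\varepsilon/\beta)^2I)$ noise. The target distribution is then computed in four steps, with $\eta_0=\varepsilon/(200K)$.

1. *Debias.* Let $\tilde f(v)=\mathcal T(f(v,\cdot);\hat u_0,\dots,\hat u_L)$ and $\hat f=\mathcal T(\tilde f;\hat v_0,\dots,\hat v_L)$. The coordinates of $\hat f$ sum to 1.
2. *Truncate.* Let $\Phi=\hat f$ if $\hat f_a\ge e_{t,a}+\eta_0$ for all $a$. Otherwise let $\Phi=\mathrm{unif}$.
3. *Calibrate.* Let $\varphi(v)$ be the expectation of $\Phi$, given $\mathcal P_t$ and $\hat u_0,\dots,\hat u_L$, when each $\hat v_k$ is replaced by $\hat v_k-\mu_t+v$. The algorithm knows $\varphi$, because $\hat v_k-\mu_t$ is a centered Gaussian with known covariance. Let $q_t=\Phi-\varphi(0)+\mathrm{unif}$ if $\|\varphi(0)-\mathrm{unif}\|_\infty\le\eta_0$. Otherwise let $q_t=\mathrm{unif}$.
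4. *Mix.* If the user is the $n$-th arrival in this run, let $q^*_t=(1-\gamma_n)q_t+\gamma_n\mathrm{unif}$, where $\gamma_n=(T-n)/T^2$.

In every case, $q_t^*$ is a distribution with $q^*_t\ge e_t$. This completes the description of the algorithm.

**Lemma 12.** *There is a negligible $\eta$ such that every active user in every population satisfies*
$$\|\mathbb E q_t-p_t\|_\infty\le\eta\cdot\mathrm{osc}(\mu_t).$$

*Proof.* Let $Q(v)$ be the expectation of $q_t$ when each $\hat v_k$ is replaced by $\hat v_k-\mu_t+v$. Then $Q(\mu_t)=\mathbb Eq_t$, and $Q$ is unchanged when a constant is added to all coordinates of $v$. Step 3 ensures that $Q(0)=\mathrm{unif}$ exactly.

*A uniform bound.* Let $\mathcal V$ be the set of real $v$ with $\max_bv_b-v_a\le\Delta_{t,a}+\varepsilon$ for all $a$. We claim that $Q(v)-f(v,u^*)$ is negligible on $\mathcal V$. Use the norms
$$\|v\|=\max_a\frac{|v_a|}{\sqrt{s^L_{t,a}}},\qquad\|u\|=\max_{i,a}\frac{|u_{i,a}|}{\sqrt{s^L_{i,a}}}.$$
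Fix $v\in\mathcal V$ and put $f_a^*=f_a(v,u^*)$. By Lemmas 7 and 10, $f_a$ is holomorphic on the product of the balls of radius $\rho$ around $v$ and $u^*$, and $|f_a-f^*_a|\le f_a^*/10$ there.

Condition on $\mathcal P_t$ and assume $\mathcal G$. Each estimate has at most $KT$ coordinates, whose normalized errors are centered Gaussians of variance $O(L^{-7})$. So its error has mean squared norm $O(L^{-6})\le(\rho/100)^2$. Except with negligible probability, the estimate is *close*, meaning that its error has norm at most $\rho/100$.

If all estimates are close, two applications of Lemma 14(a) give $|\hat f_a-f_a^*|\le(8/7)^2f^*_a/10\le f_a^*/5$. By Lemma 5(d), $f_a^*\ge\varepsilon/(22K(\Delta_{t,a}+\varepsilon))$. With Lemma 11(a) and $\Delta_{t,a}+\varepsilon\le2.5$, this gives $\hat f_a\ge e_{t,a}+\eta_0$. Hence $\Phi=\hat f$.

Now fix close values of $\hat u_0,\dots,\hat u_L$. Lemma 14(b), applied to $\tilde f$, shows that $\varphi(v)-\tilde f(v)$ is negligible. This holds in particular at $0\in\mathcal V$, where $\tilde f(0)=\mathrm{unif}$. So the test in Step 3 passes, and its correction is negligible. Finally, average over the $\hat u_k$ and apply Lemma 14(b) to $f(v,\cdot)$. All excluded events have negligible probability, and $q_t$ is bounded. The claim follows.

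*A bound near ties.* Let $o=\mathrm{osc}(\mu_t)$. If $o=0$, then $\mathbb Eq_t=p_t=\mathrm{unif}$. Otherwise, let $v^\circ=(\mu_t-\min_a\mu_{t,a})/o\in[0,1]^K$, and define
$$R(\alpha)=Q_a(\alpha v^\circ)-f_a(\alpha v^\circ,u^*),\qquad0\le\alpha\le\max\{o,\varepsilon\}.$$
On this interval $\alpha v^\circ\in\mathcal V$, so $|R|\le\xi^2$ for some negligible $\xi\in(0,\varepsilon]$. Also, $R(0)=0$.

Next, $|R''|\le H$ for a polynomial $H$. For the $f$ term, this is Cauchy's estimate on a disc of radius $\rho\varepsilon$. For the $Q$ term, we differentiate the density of the added Gaussian noise, which gives the bound $2K(L+1)\beta^2/\varepsilon^2$.

If $o\ge\xi$, then $|R(o)|\le\xi o$. If $o<\xi$, then $|R(o)/o-R(\xi)/\xi|\le H\xi$, and so $|R(o)|\le(1+H)\xi o$. Take $\eta=(1+H)\xi$. ∎

### 6.3 Finishing the Proof of Theorem 3

**No externalities.** Couple the seeds of the two runs as in Lemma 6, and condition on them. Fix $t\in S$ and a set $A=\{a:\mu_{t,a}\ge c\}$ that is neither empty nor $[K]$. We must show that $\Pr[a_t\in A]$ is at least as large in the full run.

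If $t$ is a seed, or is cold in the full run, her action has the same law in both runs. The same is true if $S$ contains all earlier users. So assume that $t$ is active in the full run and has an earlier position in the run on $S$. Her mixing weights then satisfy $\gamma\le\gamma'-T^{-2}$.

Let $o=\mathrm{osc}(\mu_t)$ and $\pi=p_t(A)-|A|/K$. By Lemma 12, in the full run,
$$\Pr[a_t\in A]-|A|/K\ \ge\ (1-\gamma)\pi-K\eta o .$$
By Lemmas 5(e), 6 and 12, in the run on $S$,
$$\Pr[a_t\in A]-|A|/K\ \le\ (1-\gamma')\pi+K\eta o .$$
The second inequality also holds if $t$ is cold in that run, since its left side is then $0$.

The difference between the runs is therefore at least $\pi/T^2-2K\eta o$. Lemmas 5(a), 5(c) and 7 give $\tau=O(\beta)$, so $\pi=\Omega(o/(K^2\beta))$ by Lemma 5(e). Since $\eta$ is negligible, the difference is positive. This proves (a).

**Regret.** We now average over the seeds. They contribute regret at most $2\varepsilon T$. A user with $\|x_{t,a}\|_{F_t^{-1}}>1$ for some $a$ adds $1$ to $\Lambda$ with conditional probability at least $\varepsilon/K$. So the expected number of cold users is at most $K\,\mathbb E\Lambda/\varepsilon$. By Lemma 12, each active user's regret exceeds that of the ideal policy by $O(1/T)$. With Lemma 8, the total regret is
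$$\tilde O\big(\varepsilon T+K(d+\mathbb E\Lambda)/\varepsilon\big).$$
Set $\varepsilon=\min\{1/2,\sqrt{BdK/T}\}$. If $\varepsilon=1/2$, the trivial bound $2T$ suffices. Otherwise Lemma 9 gives (b) and (c). ∎

## 7 Analysis: Small Groups and General Rewards

We prove Theorem 4. To serve small populations well, the exploration rate must fall as data accumulates, and this would break Lemma 6. We therefore measure coverage with a matrix built from the tensors $X=x\otimes x\in\mathbb R^{d^2}$. This matrix is monotone in the population, and we show that it controls the data actually collected.

Replace $dKT$ by $dKT/\delta$ in the definitions of $L$ and $N$. Put
$$\varepsilon=1/T,\qquad\lambda=e^{-L/2},\qquad D=dL^{10},\qquad M=2L+3 .$$
There are no seeds, and all users are active. There is one pilot track, and there are $2(L+1)$ main tracks. All tracks use ridge regression with parameter $2d\lambda$.

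Each user's ticket equals each pair $(k,a)$ with probability $1/(1000MK)$, and is otherwise blank. For an earlier user $i$ with a nonblank ticket, $k_i$ is the ticket's track, and a quantity with the single subscript $i$ refers to the ticket's action.

**The ideal policy.** Replace (3) by $s^0_{t,a}=\varepsilon^2+2DM/\lambda$ and
$$Z^{j,k}_t=\lambda^2I+\sum_{i<t:\,k_i=k}\frac{X_iX_i^\top}{(g^j_i)^2},\qquad s^{j+1}_{t,a}=\varepsilon^2+D\Big(\frac{2^{-j}M}\lambda+\sum_k\|X_{t,a}\|_{(Z^{j,k}_t)^{-1}}\Big),$$
where $g^j_{t,a}=g_a(v^j_t,s^j_t)$. Use the temperatures $h_k=2^k\tau$ in (2). As before, $p_t=P(\mu_t,s^L_t)$ for the true inputs. It depends only on earlier tickets.

The proofs of Lemmas 6 and 7 apply to this recursion, with the tickets coupled across the two runs. In Lemma 7, $Z$ now changes by a factor of at most 4, so the norm changes by a factor of at most 2. Since softmax is monotone in the temperature, adding users never lowers the expected reward of $p_t$.

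The argument for Lemma 5(d) gives $P_a\ge\tau/(11K(\tau+\Delta_a))$, and we have $\tau\ge\varepsilon/2$. Lemma 10 also remains valid. Indeed, squaring $g$, inverting $Z$ and taking a square root turn tolerance $\kappa$ into $\kappa+8\kappa^2$, which its proof allows.

Let $\alpha_{t,a}=\min\{1,100Kp_{t,a}\}$. By Lemma 5(a) and (b), $s_a/g_a^2\le\min\{1,9\tau/(\tau+\Delta_a)\}$. Also, $\alpha_{t,a}<1$ forces $\tau<1/4$. Therefore
$$\alpha_{t,a}\ge s^L_{t,a}/(g^L_{t,a})^2,\qquad\text{and}\qquad s^L_{t,a}\le3\ \text{ whenever }\alpha_{t,a}<1. \tag{5}$$

**Coverage.** Let $G^k_t=2d\lambda I+\sum_{i<t:\,k_i=k}\alpha_ix_ix_i^\top$. We claim that
$$\|x_{t,a}\|^2_{(G^k_t)^{-1}}\le s^L_{t,a}/D. \tag{6}$$
We use induction on $t$. View $\Gamma=(G^k_t)^{-1}$ as a vector in $\mathbb R^{d^2}$, and let $Z=Z^{L-1,k}_t$. The induction hypothesis gives $\langle\Gamma,X_i\rangle\le s^L_i/D$. By (5) and $g^{L-1}\ge g^L$,
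$$\Gamma^\top Z\Gamma=\lambda^2\|\Gamma\|_2^2+\sum_i\frac{\langle\Gamma,X_i\rangle^2}{(g_i^{L-1})^2}\le\frac14+\frac1D\sum_i\alpha_i\langle\Gamma,X_i\rangle\le\frac14+\frac dD\le1 .$$
By Cauchy–Schwarz, $\langle\Gamma,X_{t,a}\rangle\le\|X_{t,a}\|_{Z^{-1}}\le s^L_{t,a}/D$. This is (6).

**The algorithm.** When user $t$ arrives, her input at every level is fixed to the pilot's current prediction $\bar v_t$. Let $\bar p_t=P(\bar v_t,\bar s^L_t)$ be the resulting policy. Her ticket $(k,a)$ is accepted if an independent uniform variable $U_t\in[0,1]$ is at most $200K\bar p_{t,a}$. In that case $a$ is played and its reward is stored in track $k$. Thus $e_{t,a}\le\min\{1/(1000K),\bar p_{t,a}/5\}$.

Compute $\hat f$ as in Step 1 of Section 6.2, without added noise. The target distribution is $\hat f$ if $\hat f\ge e_t$, and $\mathrm{unif}$ otherwise. Blank and rejected tickets are handled like rejected tickets in Section 6.1.

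**Accuracy.** Fix $t$ and condition on the earlier tickets. Two events hold, for all $i\le t$, except with negligible probability.

First, for each track $k$, the users $l<i$ with $k_l=k$ and $U_l\le\alpha_l$ have regularized Gram matrix at least $G^k_i/2$. This follows from Lemma 15. The terms with $\alpha_l=1$ are deterministic, and each other term is at most $(3/D)G^k_i$ by (5) and (6).

Second, the pilot's estimate $\hat\theta_i$ and regularized Gram matrix $V_i$ satisfy $\|V_i^{1/2}(\hat\theta_i-\theta)\|_2=O(\sqrt{dL})$, by Lemma 16.

On these events, we show by induction on $i$ that $|\bar v_{i,a}-\mu_{i,a}|\le\rho\sqrt{s^L_{i,a}}$. If this holds for all $l<i$, then $\bar p_l\ge0.9p_l$ by Lemma 10. So every earlier ticket with $U_l\le\alpha_l$ was accepted. By (6), the pilot's error at time $i$ is at most
$$O(\sqrt{dL})\sqrt{2s^L_{i,a}/D}\le\rho\sqrt{s^L_{i,a}},$$
which completes the induction. In particular, $e_t\le0.22p_t$.

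Now condition also on the variables $U_i$ and the pilot's rewards. The main tracks are independent and have fixed designs. By (6), each prediction of $\mu_{i,a}$ has subgaussian noise with variance parameter at most $2s^L_{i,a}/D$. Its ridge bias is at most $\sqrt{2d\lambda}\sqrt{2s^L_{i,a}/D}$, which is a negligible multiple of $\sqrt{s^L_{i,a}}$.

We may therefore apply Lemma 14 twice, as in the proof of Lemma 12. When all estimates are close, $\hat f\ge0.8p_t\ge e_t$. The law of $a_t$ thus differs negligibly from $p_t$. Since the ideal policy is monotone, the algorithm is $\delta$-externality-free.

**Regret.** Consider a population of $n$ users, and let
$$\ell_{t,k,a}=\min\Big\{1,\ \|X_{t,a}\|_{(Z^{L-1,k}_t)^{-1}}\big/g^{L-1}_{t,a}\Big\}.$$
The expected gap under $p_t$ is at most $\min\{2,O(L^2\tau)\}$. We have $2^{1-L}DM/\lambda\le\varepsilon^2$. So Lemmas 5(c) and 7 bound this expected gap by
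$$O(L^2)\Big(\varepsilon+D\sum_k\max_a\ell_{t,k,a}\Big).$$

If user $t$ draws ticket $(k,a)$, then $\log\det Z^{L-1,k}$ grows by at least $\ell_{t,k,a}^2/2$. Its total growth is at most $d^2\log(1+T^3/\lambda^2)=O(d^2L)$. Hence $\mathbb E\sum_{t,a}\ell_{t,k,a}^2=O(d^2KL^2)$ for each $k$. By Cauchy–Schwarz, the regret is $\tilde O(Dd\sqrt{Kn})=\tilde O(d^2\sqrt{Kn})$.

Apply this bound to the run on $S$ alone. In the full run, the regret of $S$ is larger by at most $\delta|S|\le1$. This proves Theorem 4. ∎

## Appendix A: Auxiliary Lemmas

### A.1 Complex Perturbations

**Lemma 13.** *(a) For $\kappa\le1$, the relation $\approx_\kappa$ is preserved by positive linear combinations.*

*(b) Let $Z=F+\sum_iw_ix_ix_i^\top$ with $F\succeq0$ and $w_i>0$. Define $\tilde Z$ in the same way from $\tilde w_i\approx_\kappa w_i$, where $\kappa\le0.01$. Then $x^\top\tilde Z^{-1}x\approx_{\kappa+4\kappa^2}x^\top Z^{-1}x$ for all real $x\ne0$ in the range of $Z$.*

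*(c) Let $c\in\mathbb R$ and $s>0$. Suppose $\tilde s\approx_\kappa s$ and $|\tilde c-c|\le\kappa'\sqrt s$, where $\omega=\kappa+\kappa'\le0.01$. Then $\psi$ is holomorphic there, and $\psi(\tilde c,\tilde s)\approx_{\omega+4\omega^2}\psi(c,s)$.*

*Proof.* (a) The image of the disc $|\zeta|\le\kappa$ under $h=\exp$ is convex. This follows from the standard criterion, since $\mathrm{Re}(1+\zeta h''/h')=\mathrm{Re}(1+\zeta)\ge0$.

(b) On the range of $Z$, write $\tilde Z=Z^{1/2}(I+E)Z^{1/2}$. By Cauchy–Schwarz, $\|E\|\le y:=e^\kappa-1$. So the ratio of the two quadratic forms is within $y/(1-y)$ of $1$. Its logarithm has modulus at most $y/(1-2y)\le\kappa+4\kappa^2$.

(c) We have $\log\psi(c,s)=\frac12\log s+\operatorname{arsinh}z$, where $z=c/\sqrt s$. Let $R=|z\pm\mathrm i|=\sqrt{1+z^2}$, which is the distance from $z$ to the branch cuts of $\operatorname{arsinh}$. The perturbed argument satisfies $|\tilde z-z|\le yR$, where $y=e^{\kappa/2+\kappa'}-1$. On this disc, the derivative of $\operatorname{arsinh}$ has modulus at most $1/((1-y)R)$. So $\log\psi$ changes by at most $\kappa/2+y/(1-y)\le\omega+4\omega^2$. ∎

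### A.2 The Taylor Estimator

**Lemma 14.** *Let $h$ be holomorphic with $|h|\le H$ on the ball $\|z-z^*\|<\rho$ of a finite-dimensional normed space. Call $z$ close if $\|z-z^*\|\le\rho/100$. Write $\mathcal T=\mathcal T(h;z_0,\dots,z_L)$.*

*(a) If all $z_k$ are close, then $|\mathcal T|\le8H/7$.*

*(b) Suppose the $z_k$ are independent, $\mathbb E\|z_k-z^*\|^2\le(\rho/100)^2$, and $\|\mathbb Ez_k-z^*\|\le\eta\rho$, where $\eta\le1$. Suppose the event $\mathcal C$ that all are close has probability at least $1-\eta$. Then*
$$|\mathbb E[\mathbf 1_{\mathcal C}\mathcal T]-h(z^*)|=O\big(H(8^{-L}+\sqrt\eta)\big).$$

*Proof.* Let $z_0$ be close. Apply Cauchy's estimate to $h(z_0+\sum_i\alpha_i\xi_i)$ on the polydisc $|\alpha_i|\le\rho/(2n\|\xi_i\|)$. Since $n^n/n!\le e^n$, we get
$$\frac1{n!}\big|D^nh(z_0)[\xi_1,\dots,\xi_n]\big|\le H\prod_{i=1}^n\frac{2e\|\xi_i\|}\rho. \tag{7}$$
Each factor is at most $1/8$ when $\|\xi_i\|\le\rho/50$. This proves (a).

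For (b), condition on a close $z_0$. By (7) and independence, $\mathcal T$ has conditional $L^2$ norm at most $8H/7$. So replacing $\mathbf 1_{\mathcal C}$ by $\mathbf 1\{z_0\text{ close}\}$ changes the expectation by $O(H\sqrt\eta)$.

By multilinearity, $\mathbb E[\mathcal T\mid z_0]=\mathcal T(h;z_0,\mathbb Ez_1,\dots,\mathbb Ez_L)$. By (7), replacing these means by $z^*$ one at a time costs at most $2eH\eta\sum_nn8^{1-n}=O(H\eta)$. The result is the Taylor polynomial of $h$ at $z_0$, evaluated at $z^*$. Again by (7), it is within $H8^{-L}$ of $h(z^*)$. Finally, $z_0$ is close with probability at least $1-\eta$. ∎

### A.3 Concentration

The first bound is the matrix Chernoff inequality, applied after splitting $W$ into small deterministic pieces.

**Lemma 15** (Tropp, 2012). *Let $W\succeq0$ be a fixed $d\times d$ matrix, and let $Y_i\succeq0$ be independent. Put $G=W+\sum_i\mathbb EY_i$. If $Y_i\preceq G/(8L)$ almost surely for every $i$, then $W+\sum_iY_i\succeq G/2$ with probability at least $1-de^{-L}$.*

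**Lemma 16** (Abbasi-Yadkori et al., 2011, Theorem 2). *Consider ridge regression with parameter $\nu>0$ on at most $T$ adaptively chosen vectors in the unit ball. Suppose $\|\theta\|_2\le1$ and the noise is conditionally centered and 1-subgaussian. With probability at least $1-e^{-L}$, at all times the estimate $\hat\theta$ and the regularized Gram matrix $V$ satisfy*
$$\|V^{1/2}(\hat\theta-\theta)\|_2\le\sqrt\nu+\sqrt{2L+d\log(1+T/\nu)} .$$
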